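\documentclass[onecolumn,draftclsnofoot,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}{Proposition}
\newenvironment{proof}{\par\noindent{\bf\emph{Proof.} }}{\hfill$\Box$\par\medskip}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{\mathrm{TV}}
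\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\title{When Wyner, Ziv and Bayes Met Turing:\\ The Posterior-Channel Rate with Side Information Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rate-channel theory replaces the distortion measure of lossy source coding by a prescribed posterior channel. Without side information, its optimal rate has a single-letter formula. For side information at the decoder, Sohail, Atif and Pradhan gave single-letter inner bounds in a classical (C-CSI) and a quantum-classical (QC-QSI) setting. We prove that in both settings the optimal rate is uncomputable. No algorithm that receives a finite memoryless setup with rational entries, with no restriction on the alphabet sizes, can approximate the rate to within any fixed number of bits. Consequently, there is no general single-letter or finite-letter formula that can be evaluated numerically. This holds already for a uniform source that is independent of the side information. The proof extracts permutations of the time indices from every nearly optimal code for a suitable setup, and then invokes the undecidability of subgroup tests. In the classical setting we also solve two neighboring problems: the one with unlimited common randomness, and the one in which the posterior must hold given the message. The known inner bound is the exact rate of the second.
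\end{abstract}

\section{Introduction}
Two basic theorems of lossy compression reduce an optimization over all block codes to a finite-dimensional one. Shannon \cite{shannon} did this for a memoryless source under an additive distortion measure. Wyner and Ziv \cite{wz} did it when the decoder also observes side information.

Atif, Sohail and Pradhan \cite{asp} proposed a different way to specify loss, now called \emph{rate-channel theory}. One fixes a channel $W$ and asks that the posterior law of the source block, given the reconstruction, be close in total variation to the product channel $W^n$. Its main attraction is that it yields single-letter limits for classical, quantum-classical and fully quantum sources alike.

Sohail, Atif and Pradhan \cite{sap} then posed the Wyner--Ziv version of this problem, both for a classical source with classical side information (C-CSI) and for a measured quantum source with quantum side information (QC-QSI). They proved single-letter inner bounds and left the optimal rates undetermined. There is good reason to expect a formula. The problem has one encoder, one decoder and a noiseless link. Moreover, if one prescribes the whole i.i.d.\ joint law instead of the posterior alone, one obtains a channel simulation problem that Yassaee, Gohari and Aref \cite{yga} solved in single-letter form.

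We show that there is no computable formula. Over finite setups of unrestricted size, approximating the optimal C-CSI rate to within any fixed number of bits is at least as hard as the halting problem (Theorem \ref{thm:main}). The same holds for QC-QSI (Theorem \ref{thm:quantum}). We also show that the classical rate lies between two single-letter quantities, each of which is the exact answer to a small modification of the problem (Theorem \ref{thm:single}). The upper one is the inner bound of \cite{sap}. Our alphabets grow with the Turing machine, and we make no claim about any fixed alphabet size.

Undecidability results are known for channels with memory \cite{epg,bsp} and for network coding \cite{li}. Recent preprints give such results for quantum capacity \cite{qcap} and for Gaussian networks \cite{gauss}. Like \cite{qcap}, we start from the undecidability of subgroup tests. That theorem is due to Bowen, Chapman, Lubotzky and Vidick \cite{bclv} and to Bowen, Chapman and Vidick \cite{bcv}, and it builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip}. Our contribution is the reduction from subgroup tests to posterior-channel coding.

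The reduction works as follows. A source letter is a collection of random tables. The encoder must send one entry of each table, and it saves rate by reusing the addresses of these entries. The side information tells the decoder to keep certain addresses unpredictable, and for this the decoder must stay silent about the other tables that use them. We ration this silence so that the best a code can do is to use each address twice. We then prove that every nearly optimal code behaves as if it paired its tables along permutations of the time indices. The posterior constraint makes the decoder run a subgroup test on these permutations, and each rejection costs rate. The converse uses a chain-rule identity of the kind behind the area theorem for EXIT curves \cite{exit}, and a large-alphabet analogue of the Friedgut--Kalai--Naor theorem \cite{fkn}. We prove both in the form needed.

\section{Main Results}
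\textbf{Notations.} Alphabets are finite, logarithms are binary, and $[n]:=\{1,\dots,n\}$. The Hamming distance is $d(\cdot,\cdot)$. For a family $(K_e)$ and a set $F$ of indices, $K_F:=(K_e)_{e\in F}$. The symbol $O(\cdot)$ hides only absolute constants. A setup is \emph{rational} if all the numbers that specify it are rational.

\subsection{Classical Source with Classical Side Information}
\begin{definition}(C-CSI Setup and Protocol \cite{sap}) A setup consists of a law $P_{XZ}$, an alphabet $\mathsf Y$ and a channel $W=W_{X|YZ}$. The pairs $(X_i,Z_i)$ are i.i.d.\ with law $P_{XZ}$. In an $(n,\Theta)$ protocol, a randomized encoder maps $X^n$ to $M\in[\Theta]$ and a randomized decoder maps $(M,Z^n)$ to $Y^n$. The two share no randomness.
\end{definition}

\begin{definition}(Achievability \cite{sap}) The error of a protocol is
\begin{equation}\label{eq:error}
\Xi:=\big\|P_{X^nY^nZ^n}-P_{Y^nZ^n}W^n\big\|_{\TV}.
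\end{equation}
A rate $R$ is achievable if, for each $\epsilon>0$ and all large $n$, some protocol has $\log\Theta\le n(R+\epsilon)$ and $\Xi\le\epsilon$. The infimum of the achievable rates is $R^\star$.
\end{definition}

By the triangle inequality, $\Xi\le2\epsilon$ whenever $P_{X^nY^nZ^n}$ is within $\epsilon$ of any law of the form $Q_{Y^nZ^n}W^n$.

Let $\cA_0$ be the set of laws $P_{XZ}P_{U|X}P_{Y|UZ}$ for which $P_{XYZ}=P_{YZ}W$. Let $\cA\subseteq\cA_0$ consist of those that also satisfy the Markov chain $X-(Y,Z)-U$. With $\min\emptyset=\infty$, put
\[
R_{\rm cr}:=\min_{\cA_0}I(X;U|Z),\qquad R_{\rm in}:=\min_{\cA}I(X;U|Z).
\]
In both minima, $|\mathsf U|\le|\mathsf X||\mathsf Y||\mathsf Z|+2$ suffices (see Section \ref{sec:single}). The inner bound of \cite{sap} is $R^\star\le R_{\rm in}$.

\begin{theorem}\label{thm:main}(Uncomputability of the C-CSI Rate) There is an algorithm that takes a Turing machine and an integer $G\ge1$, and returns a rational C-CSI setup and a rational number $R_1$ such that
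\[
R^\star\le R_1\ \text{ if the machine halts},\qquad R^\star\ge R_1+G\ \text{ otherwise}.
\]
In this setup $X$ is uniform, $Z$ is independent of $X$, and $\cA\neq\emptyset$. In particular, $R^\star$ is finite.
\end{theorem}
\begin{proof} See Section \ref{sec:main}. \end{proof}

Formulas such as $R_{\rm in}$ minimize a rational combination of entropies over laws on alphabets of computable size, subject to polynomial equations with rational coefficients, such as Markov chains. Every such minimum can be computed to any accuracy. Indeed, Tarski's decision procedure finds the cells of a fine grid that meet the feasible set, and entropy has an explicit modulus of continuity. The same applies to $k$-letter formulas when $k$ is computable from the setup. Part (i) below rules out all of them.

\begin{corollary} On the class of rational C-CSI setups with $\cA\ne\emptyset$: (i) no algorithm approximates $R^\star$ to within a fixed number of bits; (ii) no algorithm produces, for each setup, a sequence of lower bounds converging to $R^\star$; (iii) $R_{\rm in}-R^\star$ is unbounded.
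\end{corollary}
\begin{proof} An algorithm as in (i) would decide halting once $G$ exceeds twice its error. An algorithm as in (ii) would enumerate the machines that never halt. Part (iii) follows from (i), because $R_{\rm in}$ is computable. \end{proof}

\subsection{Quantum Source with Quantum Side Information}
\begin{definition}(QC-QSI Setup, Protocol and Achievability \cite{sap}) A setup consists of a state $\rho^{AB}$, with canonical purification on $RAB$, and finitely many states $\cW_j^{RB}$. In an $(n,\Theta)$ protocol, the encoder measures $A^n$ with a POVM $\{\Omega_m\}_{m\in[\Theta]}$. The decoder measures $B^n$ with Kraus operators $(\Lambda^{(m)}_k)^{1/2}$ and outputs a sequence $j^n$ determined by $(m,k)$. The error is the trace-norm distance between the resulting state of the output and $R^nB^n$, and the state $\sum_{j^n}\Pr(j^n)\proj{j^n}\otimes\bigotimes_i\cW^{RB}_{j_i}$. Achievable rates and their infimum $R^\star_{\rm q}$ are defined as before.
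\end{definition}

\begin{theorem}\label{thm:quantum}(Uncomputability of the QC-QSI Rate) There is an algorithm that takes a Turing machine and an integer $G\ge1$, and returns a rational QC-QSI setup and a rational $R_1$ such that $R^\star_{\rm q}\le R_1$ if the machine halts, and $R_1+G\le R^\star_{\rm q}<\infty$ otherwise. Here $\rho^{AB}=\rho^A\otimes\rho^B$, and $\rho^A$ is maximally mixed.
\end{theorem}
\begin{proof} See Section \ref{sec:quantum}. \end{proof}

This is a statement about the operational rate. We do not claim that these setups satisfy the hypothesis of the quantum inner bound in \cite{sap}.

\subsection{Connection with Single-Letter Formulas}
\begin{theorem}\label{thm:single} The following hold for every C-CSI setup.
\begin{itemize}
\item[(a)] If the encoder and decoder share unlimited randomness, independent of $(X^n,Z^n)$, then the optimal rate under \eqref{eq:error} is $R_{\rm cr}$. Without shared randomness, $R^\star<\infty$ if and only if $\cA_0\ne\emptyset$.
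\item[(b)] If there is no shared randomness and \eqref{eq:error} is replaced by $\|P_{MX^nY^nZ^n}-P_{MY^nZ^n}W^n\|_{\TV}$, then the optimal rate is $R_{\rm in}$.
\end{itemize}
In particular, $R_{\rm cr}\le R^\star\le R_{\rm in}$.
\end{theorem}
\begin{proof} See Section \ref{sec:single}. \end{proof}

Uncomputability thus needs two features together: the decoder may report less than it knows, and shared randomness is limited. Shared randomness of a fixed finite rate does not remove it. Such randomness can be included in the message, so it lowers the optimum by at most its own rate, whereas $G$ is arbitrary.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
\head{Subgroup Tests}: A subgroup test $\cT$ has a finite nonempty set $\sG_0$ of generators and a random \emph{challenge} $\chi$, which takes finitely many values with rational probabilities. Each challenge specifies a finite set $\mathsf K_\chi$ of reduced words in the free group on $\sG_0$, and a family of \emph{accepted} subsets of $\mathsf K_\chi$. An action $\sigma$ assigns to each generator a permutation of a finite set $\Omega$. Its value $\val(\sigma)$ is the probability that $\{v\in\mathsf K_\chi:\sigma_v(i)=i\}$ is accepted, where $i$ is uniform on $\Omega$ and independent of $\chi$. The supremum over all finite actions is the sofic value $\val(\cT)$.

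\begin{lemma}\label{lem:al}(\cite[Theorems 7.3 and 7.4]{bclv}, \cite[Theorem 2.31]{bcv}) An algorithm maps each Turing machine to a subgroup test $\cT$ and a rational $\lambda\in(0,1]$ such that $\val(\cT)=1$ if the machine halts, and $\val(\cT)\le1-\lambda$ otherwise.
\end{lemma}

We first translate a class of C-CSI setups into problems about keys. We then design a key problem whose optimum reveals $\val(\cT)$.

\head{Port Systems}: A \emph{port system} consists of
\begin{itemize}
\item a finite set $\sP$ of \emph{ports}, with positive rational lengths $\ell_p$;
\item a finite set $\sA$ of \emph{options}, each of which labels every port as \emph{open}, \emph{hidden} or \emph{idle};
\item a random \emph{state} $\Sigma$ with a rational law, and a nonempty \emph{menu} $\sA(\Sigma)\subseteq\sA$ for each state.
\end{itemize}
We require that, with some probability $\eta>0$, the state is an \emph{audit state}: no option in its menu has an idle port.

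Let $s$ and $L$ be positive integers such that every $s\ell_p$ is an integer. The port system defines a rational C-CSI setup $\mathbb S(s,L)$ as follows. Put $\mathsf U_p:=\FF_2^{s\ell_p}\times\FF_2^L$, and call the two components of a point its \emph{key} and its \emph{value}. The source is $X=(X_p)_{p\in\sP}$, where the \emph{table} $X_p\subset\mathsf U_p$ is the graph of a uniformly random map from keys to values. The side information is $Z=(\Sigma,(V_p)_{p\in\sP})$, with $V_p=(V_p',V_p'')$ uniform on $\mathsf U_p$. All these variables are independent.

Given $Z$, there are two kinds of \emph{reports}. A \emph{full} report is a value of $X$, and its posterior is the point mass at that value. An \emph{ordinary} report consists of an option in $\sA(\Sigma)$ and, for each port that is not idle, a set
\[
Y_p=\{u,u+\Delta_p\}\subseteq\mathsf U_p,\qquad
\Delta_p:=\begin{cases}(0,V_p'')&\text{if $p$ is open},\\ V_p&\text{if $p$ is hidden}.\end{cases}
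\]
Under its posterior the tables are independent, and idle tables are uniform. Each other table is obtained by drawing a point uniformly from $Y_p$, and then a uniform table containing that point. Take $\mathsf Y$ large enough, fix for each $z$ a surjection from $\mathsf Y$ onto the reports, and let $W(\cdot|y,z)$ be the posterior of the report named by $y$. The choice $U=X$ with full reports shows that $\cA\ne\emptyset$.

In a block of $n$ letters, a port is a pair $e=(i,p)$. A vector $A=(A_1,\dots,A_n)$ of options determines the sets $\cO,\cH,\cN$ of open, hidden and idle ports. We write $\ell(\cH)$ for the total length of $\cH$. The next two propositions say that the rate in excess of $|\sP|L$ is the cost of keys $K_e\in\FF_2^{s\ell_p}$ whose hidden part is uniform given the open part.

\begin{prop}\label{prop:ach} Suppose that for all large $n$ there are options $A_i\in\sA(\Sigma_i)$ determined by $\Sigma^n$, and keys determined by an independent uniform seed of at most $srn$ bits, with the following property. For a set of values of $\Sigma^n$ whose probability tends to one, $K_\cH$ is uniform and independent of $K_\cO$. Then $\mathbb S(s,L)$ has $R^\star\le|\sP|L+sr$.
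\end{prop}
\begin{proof} See Appendix \ref{app:ach}. \end{proof}

\begin{prop}\label{prop:conv} From a port system and rationals $r_0,\epsilon>0$, one can compute $s$ and $L$ with $\epsilon s\ge\log|\sA|+4$ and the following property. Suppose that $\mathbb S(s,L)$ has $R^\star<|\sP|L+sr$ for some $r\le r_0$. Then for some $n$ there are a random variable $M$ independent of the i.i.d.\ states $\Sigma^n$, random options $A_i\in\sA(\Sigma_i)$, and keys that are functions of $M$, such that
\begin{align}
H(K_\cH|K_\cO,A)&\ge s\big(\EE\,\ell(\cH)-\epsilon n\big),\label{eq:hide}\\
H(K_\cO|A)+s\,\EE\,\ell(\cH)&\le s(r+\epsilon)n.\label{eq:cost}
\end{align}
\end{prop}
\begin{proof} See Appendix \ref{app:conv}. \end{proof}

\head{Rigidity of a Wire}: A \emph{wire} is a group of $Q$ ports of equal length, whose indices we call \emph{colors}. Letter $i$ must hide a prescribed color $S_i$ and may leave one color $T_i$ idle. If two letters share their keys, each must leave idle the color that the other hides. The color $S_i$ is then in effect sent to the partner of $i$. The next proposition shows that such sharing is optimal, and that every nearly optimal choice of keys transports colors along a permutation. Put $\sE:=[n]\times[Q]$, and identify a vector $S\in[Q]^n$ with the set $\{(i,S_i):i\in[n]\}$.

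\begin{prop}\label{prop:wire} There is an absolute integer $C\ge1$ such that the following holds for $Q\ge2$. Let $J$ and the $b$-bit strings $K=(K_e)_{e\in\sE}$ be functions of $M$. Let $S,T\in[Q]^n$ be random, with $S$ uniform and independent of $M$. Suppose that $\delta\ge\max\{1/Q,(\log Q)/b\}$, that $\EE|S\cap T|\le\delta n$, and that
\begin{equation}\label{eq:wirehyp}
H(K_S|K_{\sE\setminus(S\cup T)},J,S,T)\ge(1-\delta)bn.
\end{equation}
\begin{itemize}
\item[(a)] Then $H(K|J)\ge(\frac12-\delta)Qbn$.
\item[(b)] If also $H(K|J)\le(\frac12+\delta)Qbn$, then there are permutations $\pi$ of $[n]$ and $\tau_1,\dots,\tau_n$ of $[Q]$, all determined by $M$, with $\EE|\{i:T_i\ne\tau_i(S_{\pi(i)})\}|\le C\delta^{1/6}n$.
\end{itemize}
\end{prop}
\begin{proof} See Appendix \ref{app:wire}. \end{proof}

\head{Construction of the Setup}: Fix a test $\cT$ and a rational $\gamma\in(0,1)$. Let $\sG$ contain two symbols $a',a''$ for each $a\in\sG_0$. For a word $v$ of the test, form $\bar v$ by replacing $a$ with $a'a''$ and $a^{-1}$ with $a''a'$. Let $\sV$ be the set of nonempty prefixes of the words $\bar v$ and of the words $gg$, $g\in\sG$. We use one \emph{pilot wire} $\hat g$ for each $g\in\sG$ and one \emph{data wire} for each $u\in\sV$. Number the wires $1,\dots,m$, with the pilots first and the data wires in order of word length. Set
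\begin{gather*}
N:=\lceil10m/\gamma\rceil,\qquad w_{m+1}:=\lceil100m^3/\gamma^2\rceil,\qquad
w_k:=10mw_{k+1}(10CNw_{k+1})^6\quad(k=m,\dots,1),\\
w_0:=20Nw_1^2,\qquad w_*:=\textstyle\sum_{k=1}^mw_k,\qquad q:=10mw_0(2N)^{|\sV|},\qquad Q_k:=q^k.
\end{gather*}
Wire $k$ has $Q_k$ ports, each of length $\ell_k:=w_k/Q_k$. These choices give
\begin{equation}\label{eq:scales}
w_*\le2w_1,\qquad\sum_k\ell_k\le\frac1{10},\qquad\sum_{j>k}\frac{\ell_j}{\ell_k}\le\frac1{w_1}.
\end{equation}
There are also two \emph{penalty ports}: a short one of length $w_{m+1}$ and a long one of length $w_0$.

We give each color set $\sQ_k$ a product structure. A pilot color $c$ consists of entries $c[u]\in\ZZ_{2N}$ for $u\in\sV$, and a pad. A data color is a triple $(\text{name},\text{tag},\text{pad})$, with name in $[N]$ and tag in $\ZZ_{2N}$. The pads range over sets whose sizes make $|\sQ_k|=Q_k$.

An option consists of colors $S^k,T^k\in\sQ_k$ for every wire, and one of the four modes below. The modes pass and fail require $S^k\ne T^k$ for all $k$. All wire ports other than $S^k$ and $T^k$ are open.
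\begin{center}
\begin{tabular}{l|cccc}
mode&port $S^k$&port $T^k$&short penalty&long penalty\\\hline
pass&hidden&idle&idle&idle\\
fail&hidden&idle&hidden&idle\\
alarm&idle&idle&hidden&hidden\\
audit&open&open&hidden&hidden
\end{tabular}
\end{center}

The state has the following independent parts: an audit flag, raised with probability $1/q$; a challenge $\chi$; a uniform \emph{name} $\nu\in[N]$; a uniform $\beta\in[N]$; and uniform colors $c^k\in\sQ_k$. Given a state and an option, let $\nu^\emptyset:=\nu$, and let $\nu^u$ be the name in $T^u$ for $u\in\sV$.

If the flag is raised, the menu consists of all options of mode audit. Otherwise it consists of all options of mode alarm, and of the options of mode pass or fail that obey these rules.
\begin{itemize}
\item[(R1)] $S^{\hat g}=c^{\hat g}$ for each pilot. For each data wire $u=vg$, with $g\in\sG$ and $v$ possibly empty,
\[S^u=\big(\nu^v,\ c^{\hat g}[u]+\min\{\beta,\nu^v\},\ \mathrm{pad}(c^u)\big).\]
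\item[(R2)] For each data wire $u=vg$, $\ \mathrm{tag}(T^u)-T^{\hat g}[u]\in\{1,\dots,\nu^u\}$ in $\ZZ_{2N}$.
\item[(R3)] $\nu^{gg}=\nu$ for each $g\in\sG$.
\item[(R4)] The mode is pass if and only if $\{v\in\mathsf K_\chi:\nu^{\bar v}=\nu\}$ is accepted.
\end{itemize}
Names thus travel along words, and a letter regards a word as fixing it when its own name comes back. Rule (R2) will force each data wire to use the permutation of its pilot and to leave names unchanged.

Apply Proposition \ref{prop:conv} with $r_0:=w_*/2+w_{m+1}$ and $\epsilon:=1/Q_m$ to obtain $s$ and $L$. Put $R_0:=|\sP|L+sw_*/2$. We will show that $\mathbb S(s,L)$ satisfies
\begin{equation}\label{eq:goal}
\left|\frac{R^\star-R_0}{sw_{m+1}}-\big(1-\val(\cT)\big)\right|\le\gamma.
\end{equation}

Both directions use the following notation. Given permutations $(\pi_g)_{g\in\sG}$ of the letters, put $\pi_\emptyset:=\mathrm{id}$ and $\pi_{vg}:=\pi_v\circ\pi_g$. The \emph{ideal color} $\tilde S^k_i$ is given by (R1) at letter $i$, with $\nu_i^v$ replaced by $\nu_{\pi_v(i)}$. For fixed permutations and each $k$, the colors $\tilde S^k_i$ are i.i.d.\ uniform. For a data wire this holds because the names have only been permuted, and each tag is masked by an independent uniform entry $c_i^{\hat g}[u]$.

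\head{Achievability}: Fix an action $\sigma$ on $\Omega$. Every permutation is a product of two permutations that square to the identity. Write each $\sigma_a$ in this way, and extend both factors to $\Omega\times\ZZ_2$ by letting them flip the second coordinate. We obtain involutions $\pi_g$ without fixed points such that $\pi_{\bar v}=\sigma_v\times\mathrm{id}$. Tile $[n]$ with copies of $\Omega\times\ZZ_2$. The boundedly many leftover letters use constant wire keys and the mode alarm or audit.

Let $k$ be the pilot $\hat g$ or a data wire whose word ends in $g$. Set $S_i^k:=\tilde S_i^k$ and $T_i^k:=\tilde S^k_{\pi_g(i)}$. Then $\nu_i^v=\nu_{\pi_v(i)}$ for all $v$, and (R1)--(R3) hold. A letter $i$ that is not audited uses the mode alarm if some $\pi_g(i)$ is audited or if $S_i^k=T_i^k$ for some $k$. Otherwise it follows (R4).

The modes alarm and audit together have probability at most $3m/q$. They therefore contribute at most $6mw_0/q\le1$ to the expected hidden penalty length per letter. Accidental equalities of names have probability at most $m/N$. So the mode fail has probability at most $\varphi_\sigma:=1-\val(\sigma)+m/N$.

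On wire $k$, let the letters $i$ and $\pi_g(i)$ share one uniform key for each color, independently across pairs, colors and wires. This uses at most $snw_*/2$ seed bits. If $i$ hides the color $S_i^k$, then $j=\pi_g(i)$ is not audited and $T_j^k=S_i^k$. The only other port with this key is therefore idle. Hence the hidden wire keys are uniform and independent of the open ones.

Let $b_0:=\lceil sn(w_{m+1}\varphi_\sigma+2)\rceil$. Generate the penalty keys as linear functions of a separate seed of $b_0+2n+1$ bits. For a uniformly random binary matrix, the rows belonging to a given set of penalty ports with at most $b_0$ key bits are dependent with probability at most $2^{-2n-1}$. There are at most $2^{2n}$ such sets, so some matrix makes the keys of each of them uniform. By the law of large numbers over the tiles, the hidden penalty ports form such a set with probability tending to one. Penalty ports are never open.

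Since $s\ge4$, Proposition \ref{prop:ach} applies with $r=w_*/2+w_{m+1}\varphi_\sigma+3$. Optimizing over $\sigma$ and using $m/N+3/w_{m+1}\le\gamma$ gives the upper bound in \eqref{eq:goal}.

\head{Converse}: Suppose that the lower bound in \eqref{eq:goal} fails. Then Proposition \ref{prop:conv} applies with
\[r=w_*/2+w_{m+1}\big(1-\val(\cT)-\gamma\big)\le r_0.\]
Probabilities below include the choice of an independent uniform letter $i\in[n]$. Let $\alpha$ be the probability that its mode is alarm or audit, and let $\varphi$ be the probability that its mode is fail.

\head{Step 1. The rate budget.} Let $K^{(k)}$ collect all keys on wire $k$. Put $J_k:=(K^{(j)})_{j>k}$ and $h_k:=H(K^{(k)}|J_k)/(sn)$. At most two ports per letter and wire are not open, so
\[sn\sum_kh_k\le H(A)+H(K_\cO|A)+2sn\sum_k\ell_k.\]
Using $H(A)\le\epsilon sn$, \eqref{eq:cost} and \eqref{eq:scales}, we get
\begin{equation}\label{eq:budget}
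\sum_{k=1}^mh_k+w_0\alpha+w_{m+1}\varphi\le r+1\le2w_1.
\end{equation}
In particular, $\alpha\le1/(10Nw_1)$.

We now treat the wires in order. The pilots will supply permutations $\pi_g$ determined by $M$, which then define the ideal colors of the data wires. The ideal colors of the pilots involve no permutations. Put $\err(v):=\Pr(\nu_i^v\ne\nu_{\pi_v(i)})$, so that $\err(\emptyset)=0$. Steps 2 and 3 prove by induction on $k$ that
\begin{gather}
h_k\ge w_k/2-6,\label{eq:ind1}\\
\Pr\big(T_i^k\ne\tau^k_i(\tilde S^k_{\pi^k(i)})\big)\le\epsilon_k:=\frac1{10Nw_{k+1}},\label{eq:ind2}\\
\err(u)\le\frac{7}{10w_{k+1}}\quad\text{if wire $k$ is the data wire $u$}.\label{eq:ind3}
\end{gather}
Here $\pi^k$ and $\tau_i^k$ are permutations determined by $M$, and $\pi_g:=\pi^{\hat g}$.

\head{Step 2. Each wire carries a permutation.} Call a letter \emph{irregular} if its mode is alarm or audit, or if $S_i^k\ne\tilde S_i^k$. By (R1), this has probability at most $\alpha$ for a pilot, and at most $\alpha+\err(v)$ for a data wire $vg$. By \eqref{eq:ind3} for earlier wires, both bounds are at most $1/w_k$.

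We apply Proposition \ref{prop:wire} with $S=\tilde S^k$, $T=T^k$, $J=J_k$ and $b=s\ell_k$. The vector $S$ is uniform given $M$. Only irregular letters contribute to $S\cap T$. Also $1/Q_k\le1/w_k$ and $(\log Q_k)/b\le\epsilon/\ell_k\le1/w_k$.

To verify \eqref{eq:wirehyp}, start from \eqref{eq:hide}. Condition on $S$, at a cost of at most $\epsilon sn$ bits. Then discard the hidden keys outside $S$, at a cost of at most their length. This gives
\[H(K_{\cH\cap S}|K_\cO,A,S)\ge b\,\EE|\cH\cap S|-2\epsilon sn\ge(1-3/w_k)bn.\]
Next, condition on the keys of wire $k$ that lie outside $S\cup T$ and are not open. There is at most one per irregular letter and none elsewhere, so this costs at most $bn/w_k$. Finally, condition on the keys of later wires that are not open. By \eqref{eq:scales}, this costs at most $2bn/w_k$. Hence \eqref{eq:wirehyp} holds with $\delta=6/w_k$, and part (a) gives \eqref{eq:ind1}.

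Inserting \eqref{eq:ind1} for the earlier wires into \eqref{eq:budget} yields
\[h_k\le\frac{w_k}2+\sum_{j=k+1}^m\frac{w_j}2+w_{m+1}+1+6m\le\frac{w_k}2+10mw_{k+1}.\]
Part (b), with the larger value $\delta=10mw_{k+1}/w_k=(10CNw_{k+1})^{-6}$, gives \eqref{eq:ind2}.

\head{Step 3. Data wires follow their pilots and preserve names.} Let wire $k$ be $u=vg$. Let $\Psi\subseteq\sQ_{\hat g}\times\sQ_k$ be the set of pairs $(T^{\hat g},T^u)$ allowed by (R2) for this wire. Fix $M$ and $i$, and put $j:=\pi_g(i)$ and $j':=\pi^k(i)$. Let $\Psi'$ be the preimage of $\Psi$ under $\tau_i^{\hat g}\times\tau_i^k$. Let $p$ be the conditional probability that $(\tilde S_j^{\hat g},\tilde S^k_{j'})\notin\Psi'$. By (R2) and \eqref{eq:ind2}, the mean of $p$ over $M$ and $i$ is at most $\alpha+\epsilon_{\hat g}+\epsilon_k\le3\epsilon_k$. We claim that
\begin{equation}\label{eq:name}
\Pr\big(\mathrm{name}(\tau_i^k(\tilde S^k_{j'}))\ne\nu_{\pi_u(i)}\,\big|\,M,i\big)\le2Np.
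\end{equation}

If $j\ne j'$, the two ideal colors are independent and uniform. Since $\Psi'$ has density at most $1/2$, we have $p\ge1/2$, and \eqref{eq:name} is trivial.

If $j=j'$, then by (R1) the pair of ideal colors takes each value in $\Psi$ with probability at least $2/(Q_{\hat g}Q_k)$. Thus $|\Psi\setminus\Psi'|\le pQ_{\hat g}Q_k/2$. The two sets have equal size, so their symmetric difference has at most $pQ_{\hat g}Q_k$ elements. A color $c\in\sQ_k$ has exactly $\mathrm{name}(c)\,Q_{\hat g}/(2N)$ partners in $\Psi$, and exactly $\mathrm{name}(\tau_i^k(c))\,Q_{\hat g}/(2N)$ partners in $\Psi'$. Therefore $\tau_i^k$ changes the names of at most $2NpQ_k$ colors. The color $\tilde S_j^k$ is uniform and has name $\nu_{\pi_v(j)}=\nu_{\pi_u(i)}$. This proves \eqref{eq:name}.

Averaging gives $\err(u)\le\epsilon_k+6N\epsilon_k$. This implies \eqref{eq:ind3} and closes the induction.

\head{Step 4. Extracting an action.} Outside an event of probability $2m/w_{m+1}$, letter $i$ has mode pass or fail and $\nu_i^v=\nu_{\pi_v(i)}$ for all $v\in\sV$. The names are independent of $M$, and two distinct letters have different names with probability at least $1/2$. So (R3) gives $\Pr(\pi_g^2(i)\ne i)\le4m/w_{m+1}$.

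Define an action on $[n]$, determined by $M$, by $\sigma_a:=\pi_{a'}\circ\pi_{a''}$. For a word $v$ of the test, $\sigma_v$ arises from $\pi_{\bar v}$ by replacing at most $m$ factors $\pi_g$ with $\pi_g^{-1}$. The Hamming distance between permutations is invariant under composition on either side. Hence $\Pr(\sigma_v(i)\ne\pi_{\bar v}(i))\le4m^2/w_{m+1}$.

The test has at most $m$ nonempty words, and accidental equalities of names have probability at most $m/N$. So outside an event of probability
\[(2m+4m^3)/w_{m+1}+m/N\le\gamma/2,\]
letter $i$ has mode fail exactly when $\{v\in\mathsf K_{\chi_i}:\sigma_v(i)=i\}$ is not accepted. Since $\chi_i$ is independent of $(M,i)$, it follows that $\varphi\ge1-\val(\cT)-\gamma/2$. On the other hand, \eqref{eq:budget} and \eqref{eq:ind1} give
\[\varphi\le1-\val(\cT)-\gamma+(6m+1)/w_{m+1}<1-\val(\cT)-\gamma/2.\]
This contradiction proves \eqref{eq:goal}.

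\head{Reduction from Halting}: Take $\cT$ and $\lambda$ from Lemma \ref{lem:al}. Put $\gamma:=\min\{\lambda/3,1/G\}$ and $R_1:=R_0+\gamma sw_{m+1}$. If the machine halts, \eqref{eq:goal} gives $R^\star\le R_1$. Otherwise it gives $R^\star\ge R_1+\gamma sw_{m+1}\ge R_1+1/\gamma\ge R_1+G$. Every step of the construction is effective, so Theorem \ref{thm:main} follows.

\section{Proof of Theorem \ref{thm:quantum}}\label{sec:quantum}
It suffices to embed each C-CSI setup in a QC-QSI setup with the same optimal rate. Take
\[
\rho^{AB}:=\sum_{x,z}P_{XZ}(x,z)\proj x^A\otimes\proj z^B,\qquad
\cW^{RB}_{(y,z)}:=\sum_xW(x|y,z)\proj{x,z}^R\otimes\proj z^B.
\]
The canonical purification is $\sum_{x,z}\sqrt{P_{XZ}(x,z)}\,|x,z\rangle^R|x\rangle^A|z\rangle^B$.

Given a classical encoder $\mathcal E$ and decoder $\mathcal D$, use
\[\Omega_m:=\sum_{x^n}\mathcal E(m|x^n)\proj{x^n},\qquad\Lambda^{(m)}_{(y^n,z^n)}:=\mathcal D(y^n|m,z^n)\proj{z^n},\]
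and output $(y^n,z^n)$. Both states in the error criterion are then diagonal, and their trace-norm distance is $2\Xi$. Hence $R^\star_{\rm q}\le R^\star$.

Conversely, take a quantum protocol with error $\epsilon$. Discard $B^n$ and measure $R^n$ in the standard basis. The outcome $(x^n,z^n)$ and the pair $(m,k)$ have joint law
\[P^n_{XZ}(x^n,z^n)\,\langle x^n|\Omega_m|x^n\rangle\,\langle z^n|\Lambda_k^{(m)}|z^n\rangle.\]
Keeping the $y^n$ part of the output therefore gives a classical protocol with the same $\Theta$. The same operations turn the ideal state into a law of the form $Q_{Y^nZ^n}W^n$. By monotonicity of the trace norm, the two laws are within $\epsilon/2$ in total variation, so $\Xi\le\epsilon$. Hence $R^\star\le R^\star_{\rm q}$, and Theorem \ref{thm:main} gives the result.

\section{Proof of Theorem \ref{thm:single}}\label{sec:single}
\head{Converse}: We adapt the argument of \cite{wz}. In case (a), include the shared randomness in $M$. Put $U_i:=(M,X^{i-1},Z^{i-1},Z_{i+1}^n)$. Then $U_i-X_i-Z_i$ and $X_i-(U_i,Z_i)-Y_i$ are Markov chains, and
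\[\log\Theta\ge I(X^n;M|Z^n)=\sum_iI(X_i;U_i|Z_i).\]
Choose $i$ uniformly, and put $U:=(i,U_i)$ and $(X,Y,Z):=(X_i,Y_i,Z_i)$. The resulting law has the form $P_{XZ}P_{U|X}P_{Y|UZ}$, and $I(X;U|Z)\le\frac1n\log\Theta$.

Let $\epsilon$ be the error of the protocol. In case (a), marginalization gives $\|P_{XYZ}-P_{YZ}W\|_\TV\le\epsilon$. In case (b), the ideal law of $X_i$ given $(M,Y^n,Z^n,X^{i-1})$ is $W(\cdot|Y_i,Z_i)$. Hence $\|P_{UXYZ}-P_{UYZ}W\|_\TV\le2\epsilon$.

The last distance, the law $P_{XYZ}$ and the entropy $H(X|U,Z)$ are averages over $u$ of functions of $(P_{X|U=u},P_{Y|Z,U=u})$. By Carath\'eodory's theorem, all three can be preserved with $|\mathsf U|\le|\mathsf X||\mathsf Y||\mathsf Z|+2$. Let $\epsilon\to0$ and pass to a convergent subsequence. The limit lies in $\cA_0$ in case (a) and in $\cA$ in case (b). This proves both converses.

\head{Achievability}: For a law in $\cA_0$, the one-round case of \cite[Theorem 1]{yga} simulates $P_{XYZ}^n$ with vanishing total variation error at any rate above $I(X;U|Z)$, given enough shared randomness. Without shared randomness, the encoder can draw $U^n$ letter by letter and send it, and the decoder can apply $P^n_{Y|UZ}$. This has error zero and finite rate. Part (a) follows.

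For a law in $\cA$, use the Wyner--Ziv likelihood encoder of \cite{scp}, with codewords $U^n(m,l)$ and message rate above $I(X;U)-I(U;Z)=I(X;U|Z)$. As shown there, for suitable codebooks the law of $(m,l,X^n,Z^n)$ approaches in total variation a law under which $(m,l)$ is uniform and $(X^n,Z^n)\sim P^n_{XZ|U}(\cdot|U^n(m,l))$. Moreover, $l$ can be recovered from $(m,Z^n)$ with vanishing error probability. The decoder recovers $l$ and applies $P^n_{Y|UZ}$. Under the approximating law with the true index, $X^n$ given $(m,l,Y^n,Z^n)$ has law $P^n_{X|UYZ}=W^n$. Averaging over $l$ gives part (b).

\begin{thebibliography}{99}
\bibitem{shannon} C. E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, part 4, pp. 142--163, 1959.
\bibitem{wz} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, pp. 1--10, 1976.
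\bibitem{asp} T. A. Atif, M. A. Sohail, and S. S. Pradhan, ``Lossy quantum source coding with a global error criterion based on a posterior reference map,'' arXiv:2302.00625.
\bibitem{sap} M. A. Sohail, T. A. Atif, and S. S. Pradhan, ``When Wyner and Ziv met Bayes in quantum-classical realm,'' arXiv:2502.12129.
\bibitem{yga} M. H. Yassaee, A. Gohari, and M. R. Aref, ``Channel simulation via interactive communications,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015; arXiv:1203.3217.
\bibitem{epg} D. Elkouss and D. P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nat. Commun.}, vol. 9, 2018; arXiv:1601.06101.
\bibitem{bsp} H. Boche, R. F. Schaefer, and H. V. Poor, ``Shannon meets Turing: Non-computability and non-approximability of the finite state channel capacity,'' arXiv:2008.13270.
\bibitem{li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
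\bibitem{qcap} ``The uncomputability of quantum capacity,'' arXiv:2612.19998.
\bibitem{gauss} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{bclv} L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.
\bibitem{bcv} L. Bowen, M. Chapman, and T. Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
\bibitem{mip} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383.
\bibitem{exit} A. Ashikhmin, G. Kramer, and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{fkn} E. Friedgut, G. Kalai, and A. Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol. 29, pp. 427--437, 2002.
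\bibitem{scp} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016; arXiv:1408.4522.
\bibitem{od} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}

\appendix

\subsection{A Useful Lemma}
Let $S$ be uniform on $[Q]^n$. A \emph{$\rho$-copy} of $S$ keeps each coordinate independently with probability $\rho$, and otherwise redraws it uniformly. We need the following analogue of the theorem of \cite{fkn}, with a constant that does not depend on $Q$.

\begin{lemma}\label{lem:dict} Let $T_0\in[Q]$ be the output of any channel with input $S$. Let $c_\rho$ be the probability that independent uses of the channel on $S$ and on a $\rho$-copy give equal outputs. Then $\zeta:=4(c_0+\frac12-c_{1/2})$ is nonnegative, and there are $j\in[n]$ and $\tau:[Q]\to[Q]$ with $\Pr(T_0\ne\tau(S_j))\le8\sqrt\zeta$.
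\end{lemma}
\begin{proof}
Let $f(S)\in\mathbb R^Q$ be the conditional law of $T_0$. Take its orthogonal (Efron--Stein) decomposition $f=\sum_{F\subseteq[n]}f_F$ \cite[Ch.~8]{od}, and put $a_F:=\EE\|f_F\|_2^2$. Then $\sum_Fa_F\le1$ and $c_\rho=\sum_F\rho^{|F|}a_F$. Put $a(I):=\sum_{j\in I}a_{\{j\}}$. From $c_{1/2}\le c_0+\frac12a([n])+\frac14(1-a([n]))$ we obtain
\[0\le c_0\le1-a([n])\le\zeta.\]
We may assume that $\zeta<1/64$.

For $I\subseteq[n]$, let $f^I:=\EE[f|S_I]$, and let $\alpha_I$ be the entry of $f^I$ indexed by $T_0$. Let $u_I:=1-\EE\max_cf^I_c$, which is the least error probability in guessing $T_0$ from $S_I$. Since $\EE\alpha_I=\EE\|f^I\|_2^2=\sum_{F\subseteq I}a_F$, we have
\[a(I)\le\EE\alpha_I\le a(I)+\zeta,\qquad1-2u_I\le\EE\alpha_I\le1-u_I.\]
The vectors $f^I$ and $f^{I^c}$ are independent. Hence $\EE[\alpha_I\alpha_{I^c}]\le\EE\langle f^I,f^{I^c}\rangle=c_0$, and
\[u_Iu_{I^c}\le\EE[(1-\alpha_I)(1-\alpha_{I^c})]\le1-a([n])+c_0\le2\zeta.\]
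So for every $I$, one of $a(I)$ and $a(I^c)$ is at least $1-2\sqrt{2\zeta}-\zeta\ge1-4\sqrt\zeta$. Let $j$ be the least index with $a([j])\ge1-4\sqrt\zeta$. Then $a(\{j,\dots,n\})\ge1-4\sqrt\zeta$ as well. Therefore $a(\{j\})\ge1-8\sqrt\zeta$, and $u_{\{j\}}\le8\sqrt\zeta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ach}}\label{app:ach}
Let $U_e$ be the point of $X_e$ with key $K_e$. The encoder draws the seed and sends it together with the values of all the $U_e$. This takes at most $n(sr+|\sP|L)$ bits. The decoder reports the options $A$ and the sets $Y_e=\{U_e,U_e+\Delta_e\}$, $e\in\cO\cup\cH$, using a fixed element of $\mathsf Y$ for each report.

Fix $Z^n$ such that $K_\cH$ is uniform and independent of $K_\cO$. The values are uniform and independent of the keys. So, given $K_\cO$, the remaining bits of $U:=U_{\cO\cup\cH}$ are uniform. The reports reveal exactly $K_\cO$ and the coset of those bits modulo the shifts $\Delta_e$. Given $Y^n$, the vector $U$ is therefore uniform on $\prod_eY_e$. Given $U$, the tables are independent and uniform subject to $U_e\in X_e$ for $e\in\cO\cup\cH$. The posterior is thus exactly $W^n$. The other values of $Z^n$ have vanishing probability.

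\subsection{Proof of Proposition \ref{prop:conv}}\label{app:conv}
Write $P:=|\sP|$ and $\kappa:=s\max_p\ell_p$. Choose $s$ so that all $s\ell_p$ are integers and
\begin{equation}\label{eq:s}
\epsilon s\ge\log|\sA|+4P+3,\qquad2^\kappa-1\ge3P(4P+sr_0).
\end{equation}
Below, $o_L(1)$ denotes a quantity bounded by an explicit function of the port system, $r_0$, $s$ and $L$ that tends to zero as $L\to\infty$. For a given large $L$, take protocols with $\log\Theta\le n(PL+sr)$ and $\Xi\to0$, and let $n$ be large.

Since $Z^n$ is independent of $(X^n,M)$, we have the Markov chain $X^n-M-(Y^n,Z^n)$. Let $A_i$ be the option reported at letter $i$. If the report is full, call the letter \emph{exposed}, put $A_i:=*$ for now, and assign its ports to none of $\cO,\cH,\cN$.

\head{Step 1. The message determines about one entry per table.} Define
\[\omega_e(u):=\Pr(u\in X_e|M),\qquad\cL_e:=\{u:\omega_e(u)\ge1/3\}.\]
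Then $|\cL_e|\le3\cdot2^\kappa$. Let $D_e$ be the relative entropy of $P_{X_e|M}$ from the uniform law, regarded as a function of $M$. Relative entropy from a product law is superadditive. Applied across the tables, and then across the entries of one table, this gives
\begin{equation}\label{eq:div}
\sum_e\EE D_e\le\log\Theta,\qquad
D_e\ge\sum_u\omega_e(u)\log\big(2^L\omega_e(u)\big)\ge(L-4)\sum_{u\in\cL_e}\omega_e(u).
\end{equation}
For the last step, subtract $(\omega_e(u)-2^{-L})/\ln2$ from each summand. This preserves the sum and makes every summand nonnegative. Then keep only $u\in\cL_e$, and use $\log3+1/\ln2<4$.

Call $e$ \emph{bad} if one of the following occurs.
\begin{itemize}
\item $e\in\cO\cup\cH$ and $Y_e\cap X_e=\emptyset$. This is impossible under the ideal law $P_{Y^nZ^n}W^n$, so it has probability at most $\Xi$.
\item $e\in\cO\cup\cH$ and $Y_e\cap\cL_e=\emptyset$. By the Markov chain, the first event then has conditional probability at least $1/3$. So this has probability at most $3\Xi$.
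\item The letter is exposed, and the reported table differs from $X_e$ or is not contained in $\cL_e$. By the same two arguments, this has probability at most $3\Xi$.
\item $X_e$ contains $u+V_e$ or $u+(0,V''_e)$ for some $u\in\cL_e$. Since $V_e$ is independent of $(M,X_e)$, this has probability at most $6\cdot2^{\kappa-L}$.
\end{itemize}
For large $n$, each port is thus bad with probability at most $\xi:=7\cdot2^{\kappa-L}$. If $e\in\cO\cup\cH$ is not bad, then $Y_e\cap\cL_e$ and $Y_e\cap X_e$ consist of the same single point.

Let $\hat U_e$ be a maximizer of $\omega_e$, and let $K_e$ be its key. These are functions of $M$. Put $\mu_e:=\omega_e(\hat U_e)$ if $\cL_e\ne\emptyset$, and $\mu_e:=0$ otherwise. In an audit state, $e$ is open, hidden or in an exposed letter. So, unless $e$ is bad, a point of $\cL_e$ selected from $(M,Y^n,Z^n)$ lies in $X_e$. Given $(M,Y^n,Z^n)$, such a selection succeeds with probability at most $\mu_e$. The state is independent of $M$, so $\eta-\xi\le\eta\,\EE\mu_e$. That is,
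\begin{equation}\label{eq:mu}
\EE(1-\mu_e)\le\xi/\eta.
\end{equation}
The last sum in \eqref{eq:div} is at least $\mu_e+(|\cL_e|-1)^+/3$. Consequently,
\begin{equation}\label{eq:list}
\frac1n\sum_e\EE(|\cL_e|-1)^+\le3\left(\frac{4P+sr_0}{L-4}+\frac{P\xi}\eta\right)=o_L(1).
\end{equation}
Let $\varphi_0$ be the expected fraction of exposed letters. A longest port of an exposed letter is bad or has $|\cL_e|\ge2^\kappa$. Hence \eqref{eq:s} and \eqref{eq:list} give
\begin{equation}\label{eq:exposed}
PL\varphi_0\le1+o_L(1).
\end{equation}

\head{Step 2. A symmetry of the posterior.} For $e\in\cO\cup\cH$, draw $U_e$ uniformly from $Y_e\cap X_e$, or from $Y_e$ if this intersection is empty. Let $\bar K_e$ be its key, and let $U$ and $\Delta$ collect the $U_e$ and $\Delta_e$. Given $(M,A)$, we can describe $U_e$ by saying whether $e$ is bad, and then giving either its $\kappa+L$ bits or its index in $\cL_e$. By \eqref{eq:list},
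\begin{equation}\label{eq:UM}
H(U|M,A)=n\,o_L(1).
\end{equation}

Extend the ideal law by the same rule for $U$. All points of $\mathsf U_p$ lie in equally many tables. So under the ideal law, given $(Y^n,Z^n)$, the vector $U$ is uniform on $\prod_eY_e$, and the idle tables are uniform and independent of $U$. In particular, $(A,U)$ and $(A,U+\Delta)$ have the same ideal law. The alphabets grow only exponentially in $n$, and $\Xi\to0$. By continuity of entropy, the actual law therefore satisfies
\begin{equation}\label{eq:flip}
H(U|A)=H(U+\Delta|A)+o(n),\qquad H(X_\cN|U,A)=\EE\sum_{e\in\cN}\log|\mathsf X_e|+o(n),
\end{equation}
where $\mathsf X_e$ is the set of possible tables at $e$.

Adding $\Delta$ does not change the open keys, so
\[H(U+\Delta|A)\ge H(\bar K_\cO|A)+H(\Delta|U,M,A).\]
The vector $\Delta$ consists of $L|\cO\cup\cH|+s\ell(\cH)$ of the bits of $(V_e)_e$, in positions determined by $A$. The bits of $(V_e)_e$ are uniform and independent of $M$. Conditioning them on $(A,U)$ costs at most $H(A)+H(U|M,A)$, and $H(A)\le n(\log|\sA|+1)$. We conclude that
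\begin{equation}\label{eq:HU}
H(U|A)\ge H(\bar K_\cO|A)+L\,\EE|\cO\cup\cH|+s\,\EE\,\ell(\cH)-n\big(\log|\sA|+1+o_L(1)\big)-o(n).
\end{equation}
The values in $U$ have entropy at most $L\,\EE|\cO\cup\cH|$ given $A$. Hence
\begin{equation}\label{eq:pre1}
H(\bar K_\cH|\bar K_\cO,A)\ge s\,\EE\,\ell(\cH)-n\big(\log|\sA|+1+o_L(1)\big)-o(n).
\end{equation}

\head{Step 3. Counting the rate.} By the Markov chain, $H(X_\cN|M,A)\le\EE\sum_{e\in\cN}(\log|\mathsf X_e|-D_e)$. Together with \eqref{eq:flip}, this gives
\[\log\Theta\ge I(M;U,X_\cN|A)\ge H(U|A)-H(U|M,A)+\EE\sum_{e\in\cN}D_e-o(n).\]
By \eqref{eq:div} and \eqref{eq:mu}, the last expectation is at least $L\,\EE|\cN|-n(4P+o_L(1))$. Also $\EE|\cO\cup\cH\cup\cN|=nP(1-\varphi_0)$. Using \eqref{eq:exposed}, \eqref{eq:UM} and \eqref{eq:HU}, we obtain
\begin{equation}\label{eq:pre2}
H(\bar K_\cO|A)+s\,\EE\,\ell(\cH)\le n\big(sr+\log|\sA|+4P+2+o_L(1)\big)+o(n).
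\end{equation}

\head{Step 4. Passing to keys determined by the message.} For $e\in\cO\cup\cH$, we have $\bar K_e=K_e$ unless $e$ is bad or $|\cL_e|\ge2$. Replace $\bar K$ by $K$, and replace each $*$ by a fixed option from the menu of that letter. By \eqref{eq:list} and \eqref{eq:exposed}, this changes an expected fraction $o_L(1)$ of the keys and options. Their alphabets do not depend on $L$. By Fano's inequality, each term of \eqref{eq:pre1} and \eqref{eq:pre2} therefore changes by $n\,o_L(1)$.

Compute an $L$ for which the accumulated $o_L(1)$ terms are at most $1/2$, and then take $n$ large. By \eqref{eq:s}, the inequalities \eqref{eq:pre1} and \eqref{eq:pre2} imply \eqref{eq:hide} and \eqref{eq:cost}.

\subsection{Proof of Proposition \ref{prop:wire}}\label{app:wire}
\head{Step 1. The area bound.} For $0\le j<Q$, put $t_j:=j/(Q-1)$. Form $B_j\subseteq\sE\setminus S$ by choosing at each letter $i$, with fresh randomness, a uniform set of $j$ colors other than $S_i$. Define
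\[\phi_j:=H(K_S|K_{B_j},J,S,B_j)/(bn).\]
This is nonincreasing in $j$. Order the colors of each letter independently at random, and reveal the keys in $Q$ rounds, one color per letter in each round. Since $S$ is uniform and independent of $M$, the chain rule gives $H(K|J)=bn\sum_j\phi_j$. Since $\EE|B_j\cap T|\le t_jn$, the hypothesis \eqref{eq:wirehyp} gives $\phi_j\ge1-\delta-t_j$. Summing over $j$ proves (a).

For (b), put $\theta:=\delta^{1/3}$. By enlarging $C$, we may assume that $\theta$ is smaller than a suitable absolute constant. The nonnegative numbers $\phi_j-(1-\delta-t_j)$ sum to at most $2\delta Q$. Because $Q\ge\theta^{-3}$, every subinterval of $[0,1]$ of length $\theta$ contains at least $\theta Q/2$ of the $t_j$. One of these satisfies $\phi_j\le1-t_j+4\theta^2$. Using the intervals $[1-\theta,1]$ and $[\theta,2\theta]$, we get
\begin{equation}\label{eq:tight}
\phi_{Q-1}=O(\theta),\qquad\phi_j\le1-t+4\theta^2\ \text{ for some $j$ with }t:=t_j\in[\theta,2\theta].
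\end{equation}
Fix this $j$, and write $B:=B_j$.

\head{Step 2. Comparing two runs.} Let $(S',T')$ have the same joint law with $M$ as $(S,T)$. The two pairs may be coupled in any way given $M$, and $B$ is drawn afterwards. For each value of $\Gamma:=(S,T,S',T')$, let $h(F|F')$ be $H(K_F|K_{F'},J)/b$, computed under the conditional law given that value. Put $g(F):=h(F|\sE\setminus F)$. The function $g$ is nondecreasing and supermodular, vanishes on $\emptyset$, and grows by at most one when a port is added.

Write $x\lesssim y$ for $\EE x\le\EE y+O(\theta)n$. Put $D:=T\setminus S$ and $D':=T'\setminus S'$. Conditioning on $(S',T')$ costs at most $2\delta bn$ bits, so \eqref{eq:wirehyp} gives
\begin{equation}\label{eq:hS}
\EE\,h\big(S\,|\,\sE\setminus(S\cup D)\big)\ge(1-3\delta)n.
\end{equation}
We claim the following for sets $S_0$ and $F$ determined by $\Gamma$. Here $S_0\subseteq S$, while $F$ is disjoint from $S\cup D$ and has at most one port per letter:
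\begin{equation}\label{eq:three}
|S_0|\lesssim g(S_0\cup D),\qquad g(S)\lesssim0,\qquad g(D\cup F)\lesssim g(F).
\end{equation}
By symmetry, these then also hold for the primed run.

The first claim follows from \eqref{eq:hS}, because $g(S_0\cup D)\ge g(S\cup D)-(n-|S_0|)$. The second follows from $\EE g(S)\le n\phi_{Q-1}$. For the third, put $I:=(\sE\setminus(S\cup D\cup F))\cup(B\cap F)$. Then $B\subseteq I\cup(B\cap D)$, so \eqref{eq:tight} gives
\begin{align*}
(1-t+4\theta^2)n&\ge\EE\,h\big(S\,|\,I\cup(B\cap D)\big)\\
&=\EE\big[h(S|I)-h(B\cap D|I)+h(B\cap D|I\cup S)\big].
\end{align*}
The first term has mean at least $(1-3\delta)n$ by \eqref{eq:hS}, and the second has mean at most $tn$. The third therefore has mean at most $7\theta^2n$.

Given $\Gamma$ and $B\cap F$, the set $I$ is fixed, and each port of $D$ lies in $B$ with probability at least $(j-1)/(Q-1)\ge t/2$. Expand the third term by the chain rule, and condition each summand on all earlier ports of $D$. This gives
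\[7\theta^2n\ge\frac t2\,\EE\,h(D|I\cup S)\ge\frac t2\Big(\EE\,h\big(D\,|\,\sE\setminus(D\cup F)\big)-tn\Big),\]
where the last step uses $\EE|B\cap F|\le tn$. Since $h(D|\sE\setminus(D\cup F))=g(D\cup F)-g(F)$, the third claim follows.

We apply \eqref{eq:three} twice. First take $F:=S'\setminus(S\cup D)$. Then $g(D\cup F)\lesssim g(S')\lesssim0$ and $S'\setminus S\subseteq D\cup F$. Also $|D'\setminus D|\le d(T,T')+|S\cap T|$. Hence
\begin{equation}\label{eq:iso1}
d(S,S')\lesssim g\big((S'\setminus S)\cup D'\big)\le g(D\cup F)+|D'\setminus D|\lesssim d(T,T').
\end{equation}

Next take $F:=D'\setminus(S\cup D)$. The third claim for the primed run and the empty set gives $g(D')\lesssim0$. So
\[g(D\cup D')\le g(D\cup F)+|T'\cap S|\lesssim g(D')+|T'\cap S|\lesssim|T'\cap S|.\]
With $S_0:=S\cap S'$, supermodularity yields
\begin{align*}
2|S_0|&\lesssim g(S_0\cup D)+g(S_0\cup D')\le g(S_0\cup D\cup D')+g\big(S_0\cup(D\cap D')\big)\\
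&\le|S_0|+g(D\cup D')+g(S)+|T\cap T'|.
\end{align*}
Therefore
\begin{equation}\label{eq:iso2}
|S\cap S'|\lesssim|T\cap T'|+|T'\cap S|.
\end{equation}

\head{Step 3. Each output depends on one input.} Let $S'$ be a $\rho$-copy of $S$, with $(S,S')$ independent of $M$. Draw $T$ and $T'$ by independent uses of the channel $P_{T|MS}$. Then $\EE|T'\cap S|\le\EE|T'\cap S'|+n/Q\le2\delta n$. For $\rho=1/2$, \eqref{eq:iso2} gives $\EE|T\cap T'|\ge(\frac12-O(\theta))n$. For $\rho=0$, \eqref{eq:iso1} gives $\EE|T\cap T'|=O(\theta)n$.

Apply Lemma \ref{lem:dict} to the channel from $S$ to $T_i$, for each $i$ and each value of $M$. The mean of $\zeta$ over $M$ and $i$ is $O(\theta)$. By Jensen's inequality, there are maps $\pi:[n]\to[n]$ and $\tau_i:[Q]\to[Q]$, determined by $M$, such that $\Phi(S):=(\tau_i(S_{\pi(i)}))_i$ satisfies
\[\EE\,d(T,\Phi(S))=O(\sqrt\theta)n.\]

\head{Step 4. The maps are nearly bijective.} For $l\in[n]$, partition $[Q]$ according to the values of all $\tau_i$ with $\pi(i)=l$. Let $N_l$ be the number of cells. Draw each $S_l'$ uniformly from the cell of $S_l$, and draw $T'$ from $P_{T|MS}(\cdot|M,S')$. Then $S'$ is uniform given $M$, and $\Phi(S')=\Phi(S)$. Hence $\EE\,d(T,T')=O(\sqrt\theta)n$, and \eqref{eq:iso1} gives
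\[\EE\sum_l(1-N_l/Q)=\EE\,d(S,S')=O(\sqrt\theta)n.\]

An index outside the image of $\pi$ has $N_l=1$, so the expected number of such indices is $O(\sqrt\theta)n$. At most twice as many indices $i$ share their image with another index. Redefine $\pi$ and $\tau_i$ at those $i$ so that they become permutations. For every other $i$, the map $\tau_i$ takes $N_{\pi(i)}$ values, and changing it at $Q-N_{\pi(i)}$ points makes it a permutation. Since $S$ is uniform given $M$, these changes add $O(\sqrt\theta)n$ to $\EE\,d(T,\Phi(S))$. As $\sqrt\theta=\delta^{1/6}$, part (b) follows.

\end{document}
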